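# Block Angles Govern the Complexity of Multi-Block Splitting with Strongly Convex Quadratic Coupling: A Randomized Sequential Updating Scheme of the Lagrange Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sequential updating schemes of the Lagrange multiplier solve one block subproblem at a time and converge thanks to a correction step. Shen, Zuo and Zhang added a primal step size in $(0,2)$ to such a scheme, and left open how to choose it and the metric of the correction. We study this choice for $p$ arbitrary closed convex blocks with a smooth, strongly convex coupling. Our scheme samples the blocks, corrects after each subproblem and allows step sizes far above 2. For the coupling $\frac12\|\sum_iA_ix_i-c\|^2$ with full column rank, it reaches expected relative squared error $\varepsilon$ after $\lceil\sum_i\csc\theta_i\,\ln(2/\varepsilon)\rceil$ subproblems. Here $\theta_i$ is the angle between the range of $A_i$ and the span of the other blocks. For every such matrix, after replication to high dimension, every randomized splitting method needs $\frac14\sum_i\cot\theta_i\,\ln(1/(4\varepsilon))$ subproblems. As an application, uniformly elliptic obstacle problems on a uniform grid of the cube with $m$ nodes, in dimension $d\ge3$, are solved from any starting point to expected relative error $\varepsilon$ in $O(m\ln(2/\varepsilon))$ operations.

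**Keywords:** multi-block splitting, sequential updating of the Lagrange multiplier, correction step, oracle complexity, obstacle problem.

**AMS classification (2010):** 90C25, 65K05, 65K15, 65N55

## 1 Introduction

This paper concerns the multi-block model

$$\min\ \sum_{i=1}^p f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^pA_ix_i=c,\tag{1.1}$$

where $p\ge2$, $A_i\in\mathbb R^{n\times m_i}$, and each $f_i:\mathbb R^{m_i}\to(-\infty,+\infty]$ is closed, proper and convex. Constraints $x_i\in\mathcal X_i$ are absorbed in $f_i$. We write $A=(A_1,\dots,A_p)$ and $m=\sum_im_i$. The analysis is carried out on the composite form

$$\min\ F(x):=\Phi(x)+\sum_{i=1}^pf_i(x_i),\tag{1.2}$$

where $\Phi$ is smooth and strongly convex.

Model (1.1) becomes (1.2) when a smooth, strongly convex slack block is added and $A$ has full column rank. Each subproblem of the proximal augmented Lagrangian method also has this form. Lemma 2.2 below reduces (1.1) to (1.2) under curvature and rank conditions of the kind used to prove linear convergence of the alternating direction method of multipliers (ADMM) [17]. Instances of (1.2) include sparse and nonnegative regression with a full-rank design, and discretized obstacle problems.

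The direct extension of ADMM to three or more blocks can diverge [5]. He, Tao and Yuan [11] restored convergence by a back substitution. Dai et al. [7] combined a correction with a multiplier update after every block. Shen, Zuo and Zhang [22] then relaxed the step sizes. Up to scaling, the core of their iteration is

$$\begin{cases}\tilde x_i^k=\arg\min\{f_i(x_i)-\langle\lambda^{k,i},A_ix_i\rangle+\frac{\beta}{2\gamma_x}\|A_i(x_i-x_i^k)\|^2\},\\ \lambda^{k,i+1}=\lambda^{k,i}-\beta A_i(\tilde x_i^k-x_i^k),\qquad i=1,\dots,p,\\ u^{k+1}=u^k-\alpha^kG^{-1}M(u^k-\tilde u^k),\end{cases}\tag{1.3}$$

where $u=(x,\lambda)$, $M$ is block triangular, $\gamma_x\in(0,2)$ and $G\succ0$ is arbitrary. They give no rate, and their experiments show that the best $\gamma_x$ depends on the problem. This raises two questions. Which feature of the problem should determine the step size and the metric? How few subproblems can then suffice?

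Consider the known bounds when $\Phi$ is quadratic with Hessian $H$ and the blocks are scalar. The number of subproblems per digit of accuracy is of order

$$p\sqrt{\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}},\qquad \sum_i\sqrt{\frac{H_{ii}}{\lambda_{\min}(H)}},\qquad\text{or}\qquad\sum_i\sqrt{\lambda_{\max}(H)(H^{-1})_{ii}}.\tag{1.4}$$

The first bound holds for accelerated proximal gradient [18] and for tuned two-block ADMM [10]. The second is that of accelerated coordinate descent with importance sampling [1, 19]; see [16] for a proximal coordinate method. The third is the second applied to the dual problem.

Each bound contains an extreme eigenvalue. A non-diagonal preconditioner would remove it, but would also couple the nonsmooth subproblems. For this reason the symmetric Gauss–Seidel decomposition of Li, Sun and Toh [15] admits only one nonsmooth block. The coordinate method of Hendrikx, Bach and Massoulié [12] is the closest to ours. It admits a non-diagonal metric provided that the metric acts trivially on the nonsmooth coordinates.

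The same difficulty is familiar for obstacle problems. The global estimates for their multigrid methods [3, 13, 23] deteriorate as the mesh is refined. Park [21] recently proved sharp mesh-dependent bounds for these methods, including in three dimensions. For graph Laplacians with one-sided bounds, Chen, Peng and Wang [6] obtain linear time up to polylogarithmic factors.

We show that a correction after each randomly chosen block permits any preconditioner, while every block stays nonsmooth and separate. The results are as follows.

1. **Upper bound (Theorem 3.1).** In the setting of (1.4), given $H^{-1}$, the count becomes
$$\sum_i\sqrt{H_{ii}(H^{-1})_{ii}}.\tag{1.5}$$
It never exceeds the quantities in (1.4), even after their optimal diagonal scaling, and it can be polynomially smaller than all three. The theorem also covers vector blocks, nonquadratic $\Phi$ and approximate preconditioners.

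2. **Lower bound (Theorem 4.1).** For every full-rank least-squares coupling, replicated to high dimension, the coefficient of $\ln(1/\varepsilon)$ in our bound is optimal up to a factor 4 and an additive term $p$. This holds among all randomized methods that access the blocks through their subproblems. Such a bound was known for finite sums [24].

3. **Linear time (Theorem 4.2).** Uniformly elliptic problems with arbitrary convex nodal terms, on uniform grids of the cube in dimension $d\ge3$, need $O(m)$ operations per digit of expected accuracy. We know of no earlier global bound of this order.

Section 2 collects notation and the reduction from (1.1) to (1.2). Section 3 presents the scheme and its convergence analysis. Section 4 contains the lower bound and the application. Section 5 concludes.

## 2 Preliminaries

Let $E_i\in\mathbb R^{m\times m_i}$ embed the $i$-th block, so that $x_i=E_i^\top x$ and $\nabla_i=E_i^\top\nabla$. Write $\|x\|_G^2=x^\top Gx$. We assume that positive definite matrices $D_1,\dots,D_p$ and $G$ are known such that, for all $x,x',s,i$,

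$$\Phi(x+E_is)\le\Phi(x)+\langle\nabla_i\Phi(x),s\rangle+\tfrac12\|s\|_{D_i}^2,\tag{2.1}$$

$$\Phi(x')\ge\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac12\|x'-x\|_G^2.\tag{2.2}$$

The matrix $G$ need not be block diagonal. For a quadratic with Hessian $H$ we may take $D_i=H_{ii}$ and $G=H$.

Problem (1.2) has a unique solution $x^*$, characterized by

$$-\nabla_i\Phi(x^*)\in\partial f_i(x_i^*),\qquad i=1,\dots,p.\tag{2.3}$$

We measure errors by

$$\mathcal E(x):=\Phi(x)-\Phi(x^*)-\langle\nabla\Phi(x^*),x-x^*\rangle\ \ge\ \tfrac12\|x-x^*\|_G^2.\tag{2.4}$$

For a quadratic, $\mathcal E(x)=\frac12\|x-x^*\|_H^2$. Since $\mathcal E-\Phi$ is affine, $\mathcal E$ also satisfies (2.1) and (2.2). The central quantities are

$$C_i:=E_i^\top G^{-1}E_i,\qquad \nu_i:=\sqrt{\lambda_{\max}(D_iC_i)}.\tag{2.5}$$

When $A$ has full column rank, put $U_i=\operatorname{range}A_i$ and $W_i=\sum_{j\ne i}U_j$. Let $\theta_i\in(0,\pi/2]$ be the smallest principal angle between $U_i$ and $W_i$.

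**Lemma 2.1** *We have $\nu_i=\max_{e\ne0}\|e_i\|_{D_i}/\|e\|_G\ge1$. If $G=A^\top A$ and $D_i=A_i^\top A_i$, then $\nu_i=\csc\theta_i$.*

**Proof:** The minimum of $\|e\|_G^2$ subject to $e_i=v$ is attained at $G^{-1}E_iC_i^{-1}v$ and equals $v^\top C_i^{-1}v$. This gives the formula. Conditions (2.1) and (2.2) imply $G_{ii}\preceq D_i$, so $\nu_i\ge1$. In the last case $\|v\|_{D_i}=\|A_iv\|$, and the minimum above is the squared distance from $A_iv$ to $W_i$. ∎

For model (1.1) itself we use the following hypothesis.

**Assumption A.** Numbers $0\le\mu_i<L_i\le\infty$ are given such that $f_i-\frac{\mu_i}2\|\cdot\|^2$ is convex, and $f_i$ is finite with $L_i$-Lipschitz gradient whenever $L_i<\infty$. The matrices $A_i$ with $L_i<\infty$ jointly have full row rank. Those with $\mu_i=0$, if any, jointly have full column rank.

Put $\ell_i=L_i-\mu_i$ and

$$q(v):=\min_{Ax=c}\ \sum_i\Big(\frac{\mu_i}2\|x_i\|^2+\frac{\ell_i}2\|x_i-v_i\|^2\Big),\tag{2.6}$$

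where a term with $\ell_i=\infty$ stands for the constraint $x_i=v_i$. Denote the minimizer by $X(v)$.

**Lemma 2.2** *Under Assumption A, $X$ is affine and $q$ is quadratic with Hessian $H\succ0$. There are closed proper convex functions $g_i$ such that the unique solution of (1.1) is $X(v^*)$, where $v^*$ minimizes $q(v)+\sum_ig_i(v_i)$. For $\gamma>1$ and $R=H_{ii}/\gamma$, minimizing $g_i+\frac12\|\cdot-a\|_R^2$ requires one minimization of $f_i$ plus a quadratic.*

**Proof:** The row rank condition makes (2.6) feasible for every $v$, and its objective is strongly convex in the free variables. Hence $X$ is affine, and $\frac12\|v\|_H^2$ is the value of (2.6) with $c=0$. If that value is zero, then $Av=0$ and $v_i=0$ whenever $\mu_i>0$. The column rank condition then gives $v=0$.

Let $\bar f_i=f_i-\frac{\mu_i}2\|\cdot\|^2$. If $\ell_i=\infty$, take $g_i=\bar f_i$. Otherwise the conjugate $\bar f_i^*$ is $1/\ell_i$-strongly convex, and $g_i=(\bar f_i^*-\frac1{2\ell_i}\|\cdot\|^2)^*$ satisfies

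$$\bar f_i(x_i)=\min_{v_i}\Big\{g_i(v_i)+\frac{\ell_i}2\|x_i-v_i\|^2\Big\}.$$

Substituting this in (1.1) and exchanging the minimizations proves the second assertion.

The last assertion is clear if $\ell_i=\infty$. Otherwise, testing (2.6) with $c=0$ and $x=0$ shows $H_{ii}\preceq\ell_iI$. Thus $R'=(R^{-1}-\ell_i^{-1}I)^{-1}\succ0$, and $\|v_i-a\|_R^2=\min_{x_i}\{\ell_i\|v_i-x_i\|^2+\|x_i-a\|_{R'}^2\}$. So we minimize $\bar f_i(x_i)+\frac12\|x_i-a\|_{R'}^2$ and set $v_i=x_i+R'(x_i-a)/\ell_i$. ∎

## 3 A randomized sequential updating scheme with large step sizes

We state the scheme first and then prove that a merit function contracts in expectation.

### 3.1 Algorithm

**Algorithm 1.** Choose $\gamma_i\ge\nu_i$ and put $\Gamma=\sum_i\gamma_i$, $\eta=1/\Gamma$. Start from any $x^0=z^0$. At iteration $k$, draw $i$ independently with probability $\gamma_i/\Gamma$ and compute

$$\begin{cases}y^k=\dfrac{x^k+\eta z^k}{1+\eta},\qquad w^k=\dfrac{z^k+\eta x^k}{1+\eta},\\[6pt] \tilde x_i^k=\arg\min\big\{f_i(x_i)+\langle\nabla_i\Phi(y^k),x_i\rangle+\frac1{2\gamma_i}\|x_i-w_i^k\|_{D_i}^2\big\},\\[3pt] s^k=(\tilde x_i^k-w_i^k)/\gamma_i,\\[3pt] x^{k+1}=y^k+E_is^k,\qquad z^{k+1}=w^k+\gamma_i^{-1}G^{-1}E_iD_is^k.\end{cases}\tag{3.1}$$

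**Remark 3.1** Let $\Phi(x)=\frac\beta2\|Ax-c\|^2$ with $A$ of full column rank, and take $D_i=\beta A_i^\top A_i$, $G=\beta A^\top A$. The multiplier $\lambda^k=\beta(c-Ay^k)$ is refreshed before each subproblem, and $\nabla_i\Phi(y^k)=-A_i^\top\lambda^k$. The subproblem is then that of (1.3), centred at $w_i^k$, with $\gamma_x=\gamma_i$. The choice that optimizes our bound is $\gamma_i=\csc\theta_i$, which can be arbitrarily large.

**Remark 3.2** The mixing step and the square-root sampling come from accelerated coordinate descent [1, 14, 19]. The use of monotonicity to obtain a correction comes from contraction and projective splitting methods [7, 9, 11]. In our combination no value of $f_i$ enters the merit function. The correction may therefore move all blocks and leave their domains, which is why $G$ can be non-diagonal.

**Remark 3.3** For a dense quadratic with scalar blocks, an iteration costs $O(p)$ operations once $H^{-1}$ has been computed. This is the order of cost of an ordinary coordinate step. Section 4.2 gives an implementation that needs no inversion.

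### 3.2 Convergence analysis

Define

$$\Psi(x,z):=\mathcal E(x)+\tfrac12\|z-x^*\|_G^2.$$

The first lemma describes the subproblem and its correction.

**Lemma 3.1** *If block $i$ is drawn at iteration $k$, then*

$$\Psi(x^{k+1},z^{k+1})\le\Psi(y^k,w^k)-\gamma_i^{-1}\langle\nabla_i\mathcal E(y^k),w_i^k-x_i^*\rangle.\tag{3.2}$$

**Proof:** Write $s=s^k$, $e=w^k-x^*$ and $\delta=\nabla\mathcal E(y^k)=\nabla\Phi(y^k)-\nabla\Phi(x^*)$. The optimality condition of the subproblem is

$$-\nabla_i\Phi(y^k)-D_is\in\partial f_i(w_i^k+\gamma_is).$$

By (2.3) and the monotonicity of $\partial f_i$, we have $\langle e_i+\gamma_is,\ \delta_i+D_is\rangle\le0$. Dividing by $\gamma_i$ gives

$$\langle\delta_i,s\rangle+\gamma_i^{-1}\langle e_i,D_is\rangle+\|s\|_{D_i}^2\le-\gamma_i^{-1}\langle\delta_i,e_i\rangle.\tag{3.3}$$

Condition (2.1) gives

$$\mathcal E(x^{k+1})\le\mathcal E(y^k)+\langle\delta_i,s\rangle+\tfrac12\|s\|_{D_i}^2.$$

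Since $D_iC_iD_i\preceq\nu_i^2D_i\preceq\gamma_i^2D_i$, we also have

$$\begin{aligned}\tfrac12\|z^{k+1}-x^*\|_G^2&=\tfrac12\|e\|_G^2+\gamma_i^{-1}\langle e_i,D_is\rangle+\tfrac1{2\gamma_i^2}s^\top D_iC_iD_is\\&\le\tfrac12\|e\|_G^2+\gamma_i^{-1}\langle e_i,D_is\rangle+\tfrac12\|s\|_{D_i}^2.\end{aligned}$$

Adding the last two estimates and using (3.3) proves (3.2). ∎

The last term of (3.2) has no sign for an individual block. Its average is handled by the mixing step.

**Lemma 3.2** *For every $k$,*

$$\Psi(y^k,w^k)-\eta\langle\nabla\mathcal E(y^k),w^k-x^*\rangle\le(1-\eta)\Psi(x^k,z^k).\tag{3.4}$$

**Proof:** We drop the index $k$ and put $\delta=\nabla\mathcal E(y)$. Note that $\eta\le1/p<1$. The first line of (3.1) implies $y=(1-\eta)x+\eta w$ and $w=(1-\eta)z+\eta y$. By the first identity, (2.2) and $\mathcal E(x^*)=0$,

$$\begin{aligned}\mathcal E(y)-\eta\langle\delta,w-x^*\rangle&=(1-\eta)[\mathcal E(y)+\langle\delta,x-y\rangle]+\eta[\mathcal E(y)+\langle\delta,x^*-y\rangle]\\&\le(1-\eta)\mathcal E(x)-\tfrac\eta2\|y-x^*\|_G^2.\end{aligned}$$

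By the second identity and convexity,

$$\tfrac12\|w-x^*\|_G^2\le\tfrac{1-\eta}2\|z-x^*\|_G^2+\tfrac\eta2\|y-x^*\|_G^2.$$

The sum of these inequalities is (3.4). ∎

We can now establish the main result.

**Theorem 3.1** *Let the $f_i$ be closed, proper and convex, and let $\Phi$ satisfy (2.1) and (2.2). Then $x^k\to x^*$ almost surely, and*

$$\mathbb E\,\mathcal E(x^k)\le2(1-1/\Gamma)^k\,\mathcal E(x^0).\tag{3.5}$$

*From $x^k$, a further $p$ subproblems give a point $\hat x$ with $F(\hat x)-F(x^*)\le\Gamma^3\mathcal E(x^k)$. If $\Phi(x)=\frac12\|Ax-c\|^2$ and $A$ has full column rank, one can take $\Gamma=\sum_i\csc\theta_i$.*

**Proof:** Average (3.2) with the weights $\gamma_i/\Gamma$ and apply (3.4). This gives

$$\mathbb E[\Psi(x^{k+1},z^{k+1})\mid x^k,z^k]\le(1-\eta)\Psi(x^k,z^k).$$

By (2.4), $\Psi(x^0,x^0)\le2\mathcal E(x^0)$, and (3.5) follows. Thus $\sum_k\mathcal E(x^k)$ has finite expectation, so $x^k\to x^*$ almost surely.

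Let $\bar D=p\operatorname{diag}(D_1,\dots,D_p)$. Writing $x+s$ as the average of the points $x+pE_is_i$, we obtain from convexity and (2.1) that

$$\Phi(x+s)\le\Phi(x)+\langle\nabla\Phi(x),s\rangle+\tfrac12\|s\|_{\bar D}^2.$$

Let $\hat x$ minimize the resulting separable upper model of $F$ at $x^k$. Evaluating that model at $x^*$, and using convexity, Lemma 2.1 and (2.4), we get

$$F(\hat x)-F(x^*)\le\tfrac12\|x^k-x^*\|_{\bar D}^2\le p\sum_i\nu_i^2\,\mathcal E(x^k)\le\Gamma^3\mathcal E(x^k).$$

The last assertion follows from Lemma 2.1. ∎

**Corollary 3.1** *Let (1.1) satisfy Assumption A. Apply Algorithm 1 to the problem of Lemma 2.2 with $G=H$, $D_i=H_{ii}$ and $\gamma_i=\max\{\nu_i,2\}$, and call its iterates $v^k$. Each iteration solves one $f_i$-subproblem, $X(v^k)$ converges almost surely to the solution of (1.1), and*

$$\mathbb E\|v^k-v^*\|_H^2\le2(1-1/\Gamma)^k\|v^0-v^*\|_H^2.$$

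*Suppose in addition that $\mu_i=\mu>0$ and $L_i=\kappa\mu<\infty$ for all $i$. If $\Pi$ is the orthogonal projector onto $\ker A$, then*

$$\Gamma\le2p+\sqrt\kappa\sum_i\|\Pi_{ii}-\Pi_{ii}^2\|^{1/2}.\tag{3.6}$$

**Proof:** Only (3.6) remains to be shown. Minimizing (2.6) with $c=0$ gives $H=(\kappa-1)\mu\,(I-\Pi+\Pi/\kappa)$. Therefore

$$H_{ii}(H^{-1})_{ii}=I+(\kappa-2+1/\kappa)(\Pi_{ii}-\Pi_{ii}^2),$$

and (3.6) follows from (2.5). ∎

For the consensus constraint $x_1=\dots=x_p$ we have $\Pi_{ii}=I/p$. Then (3.6) recovers the known finite-sum count $O(p+\sqrt{p\kappa})$ [8], which deterministic methods cannot attain in general [24].

**Remark 3.4** The quantity (1.5) is invariant under diagonal scaling, and $H_{ii}\le\lambda_{\max}(H)$, $(H^{-1})_{ii}\le1/\lambda_{\min}(H)$. This proves the comparison with (1.4). For a separation, let $p$ be even. Let $H$ have eigenvalue $p$ on $(1,\dots,1)$, eigenvalue $1/p$ on $(1,-1,\dots,1,-1)$, and eigenvalue 1 on their orthogonal complement. The diagonal entries of $H$ and $H^{-1}$ lie in $[1,2]$. Hence (1.5) is at most $2p$, while the quantities in (1.4) have orders $p^2$, $p^{3/2}$ and $p^{3/2}$.

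**Remark 3.5** The gain also occurs for random data. Let $A\in\mathbb R^{n\times p}$ be standard Gaussian, with scalar blocks and $n\ge p+2$. Then $\cot^2\theta_i$ is a ratio of independent $\chi^2_{p-1}$ and $\chi^2_{n-p+1}$ variables, so $\mathbb E\nu_i^2=(n-2)/(n-p-1)$. If $p\to\infty$ and $n/p\to1+\delta$ with $\delta>0$ small, the limiting condition number $\kappa$ of $A^\top A$ is of order $\delta^{-2}$. Thus $\mathbb E\sum_i\nu_i=O(p\kappa^{1/4})$, compared with $p\kappa^{1/2}$ for the first bound in (1.4).

## 4 Optimality and application

We first bound the number of subproblems from below. We then count all arithmetic operations for a class of large sparse problems.

### 4.1 A lower bound for least-squares coupling

Fix $A$ of full column rank, and suppose that $\Theta:=\sum_i\cot\theta_i>0$. Consider

$$\min\ \tfrac12\Big\|\sum_iA_iX_i\Big\|_F^2\quad\text{s.t.}\quad X_i\in\mathcal X_i\subset\mathbb R^{m_i\times r},\tag{4.1}$$

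where the $\mathcal X_i$ are nonempty, compact and convex. The coupling matrix $A\otimes I_r$ has the same angles as $A$.

A *splitting method* knows $A$ and may use unlimited computation and randomness. It learns about the sets only through queries. A query names a block $j$ and any strictly convex quadratic, and it returns the minimizer of that quadratic over $\mathcal X_j$. This model covers all step sizes, proximal matrices, block orders, multiplier rules and corrections.

**Theorem 4.1** *For every such $A$ and every integer $T\ge1$ there is an $r$ with the following property. For every splitting method making at most $T$ queries, some instance of (4.1) has a solution $X^*\ne0$ for which the output $\hat X$ satisfies*

$$\mathbb E\|A(\hat X-X^*)\|_F^2\ge\tfrac14e^{-4T/\Theta}\|AX^*\|_F^2.$$

Note that $\csc\theta\le1+\cot\theta$. Hence, uniformly in $r$, the optimal number of queries for expected relative squared error $\varepsilon<1/4$ lies between

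$$\frac\Theta4\ln\frac1{4\varepsilon}\qquad\text{and}\qquad\Big\lceil(\Theta+p)\ln\frac2\varepsilon\Big\rceil.$$

The proof uses the alternating chains and random frames of [2, 24]. We build one chain for each block, running between that block and all the others.

**Proof:** *Step 1: the chains.* Let $\mathcal I=\{i:\theta_i<\pi/2\}$ and $N>T$. Take orthonormal vectors $e_{i,l}\in\mathbb R^r$ for $i\in\mathcal I$ and $1\le l\le N$. For each $i\in\mathcal I$ choose principal unit vectors $a_i\in U_i$ and $b_i\in W_i$, with signs such that their orthogonal projections satisfy

$$P_{W_i}a_i=-\cos\theta_i\,b_i,\qquad P_{U_i}b_i=-\cos\theta_i\,a_i.$$

Chain $i$ consists of $N$ links. Link 1 belongs to block $i$ and requires $A_iX_ie_{i,1}=\sigma_ia_i$, where $\sigma_i>0$. For $2\le l\le N$, link $l$ requires

$$\|X_j(e_{i,l}-e_{i,l-1})\|\le\delta.$$

It belongs to $j=i$ when $l$ is odd, and to every $j\ne i$ when $l$ is even.

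Let $X^\circ$ minimize $\|AX\|_F$ subject to all links with $\delta=0$. This problem separates over the chains, and $X^\circ$ vanishes on the orthogonal complement of the frame. In chain $i$ the feasible vectors $AXe_{i,l}$ are exactly the sums $v_{l-1}+v_l$. Here $v_0=\sigma_ia_i$, and $v_1,\dots,v_N$ range freely over $W_i,U_i,W_i,\dots$ in turn.

Put $q_i=(1-\sin\theta_i)/\cos\theta_i\in(0,1)$, so that $q_i+1/q_i=2/\cos\theta_i$. The numbers

$$\zeta_l=\frac{q_i^l+q_i^{2N-l}}{1+q_i^{2N}}$$

satisfy

$$\zeta_0=1,\qquad 2\zeta_l=\cos\theta_i\,(\zeta_{l-1}+\zeta_{l+1}),\qquad \zeta_N=\cos\theta_i\,\zeta_{N-1}.$$

These are the normal equations for minimizing $\sum_l\|v_{l-1}+v_l\|^2$ at the point with $v_l=\sigma_i\zeta_la_i$ for even $l$ and $v_l=\sigma_i\zeta_lb_i$ for odd $l$. That point is therefore the minimizer.

As $N\to\infty$ we have $\zeta_l\to q_i^l$, and $\zeta_l\le2q_i^l$ for $l\le N$. By dominated convergence, the share of $\sum_l\|v_{l-1}+v_l\|^2$ carried by the indices $l>t$ tends to $q_i^{2t}$. Also $\ln(1/q_i)=\operatorname{arsinh}(\tan\theta_i)\le\tan\theta_i$. Take $N$ large, and scale $\sigma_i$ so that chain $i$ contributes $\cot\theta_i/\Theta$ to $\|AX^\circ\|_F^2$. Then $\|AX^\circ\|_F=1$, and

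$$\sum_{l>t}\|AX^\circ e_{i,l}\|^2\ge0.9\,\frac{\cot\theta_i}{\Theta}\,e^{-2t\tan\theta_i},\qquad 0\le t\le T.\tag{4.2}$$

*Step 2: the instance.* Let $R=\|X^\circ\|_F$. Define $\mathcal X_j$ by the links of block $j$ and the bound $\|X_j\|_F\le R$. Since $X^\circ$ is feasible, $\|AX^*\|_F\le1$. The first links force $X^*\ne0$.

Projecting the rows of $X$ onto the span of the frame preserves feasibility and does not increase the objective. Hence the rows of $X^*$ lie in that span, with coordinates independent of $r$ and of the frame. By compactness and uniqueness, $X^*\to X^\circ$ as $\delta\to0$. Fix $\delta>0$ such that

$$\|A(X^*-X^\circ)\|_F\le0.1\,e^{-2T/\Theta}.\tag{4.3}$$

*Step 3: a simulated oracle.* Draw the frame uniformly at random and condition on the method's random seed. Keep counters $t_i$, initially zero, and call $e_{i,l}$ *revealed* if $l\le t_i$. On a query to block $j$, increase $t_i$ by one for each chain whose link $t_i+1$ belongs to $j$. Then answer using only the norm bound and the links of block $j$ with $l\le t_i$.

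The history and the answer $Z$ are functions of the revealed vectors. Given these, the unrevealed vectors form a uniformly random orthonormal family in their orthogonal complement.

Consecutive links never belong to the same block. Thus every omitted link of block $j$ has $l\ge t_i+2$ and involves two unrevealed vectors. For such a link,

$$\mathbb E\|Z(e_{i,l}-e_{i,l-1})\|^2\le\frac{2R^2}{r-pN}.$$

By Markov's inequality and a union bound, the probability that some answer violates an omitted link is at most $2TpNR^2/(\delta^2(r-pN))$. Choose $r$ so that this is at most $0.1$. A minimizer over a larger set that lies in $\mathcal X_j$ is the minimizer over $\mathcal X_j$. So the simulated and true runs coincide with probability at least $0.9$.

*Step 4: the error.* Let $T_i$ be the number of simulated queries to block $i$. Each odd link of chain $i$ needs such a query, so $t_i\le\min\{2T_i,T\}$. Let

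$$V=\sum_{i\in\mathcal I}\sum_{l>t_i}AX^\circ e_{i,l}e_{i,l}^\top$$

be the unrevealed part of $AX^\circ$. By (4.2) and Jensen's inequality,

$$\|V\|_F^2\ge0.9\sum_{i\in\mathcal I}\frac{\cot\theta_i}\Theta e^{-4T_i\tan\theta_i}\ge0.9\,e^{-4T/\Theta}.$$

Given the revealed vectors, the simulated output and $AX^\circ-V$ are fixed, while $V$ and $-V$ have the same law. Hence the simulated output satisfies $\|A(\hat X-X^\circ)\|_F\ge\|V\|_F$ with probability at least $1/2$. By Step 3 and (4.3), the true output satisfies

$$\mathbb E\|A(\hat X-X^*)\|_F^2\ge0.4\,(\sqrt{0.9}-0.1)^2e^{-4T/\Theta}>\tfrac14e^{-4T/\Theta}.$$

Some fixed frame attains at least this average. Since $\|AX^*\|_F\le1$, the theorem follows. ∎

### 4.2 Linear-time solution of obstacle problems

Let $d\ge2$, $J\ge2$, $h=2^{-J}$ and $h_l=2^lh$. Let $V_l$ be the space of continuous piecewise multilinear functions on the grid of width $h_l$ in $[0,1]^d$ that vanish on the boundary. We identify $v\in V_0$ with its $m=(2^J-1)^d$ nodal values. Define the stiffness matrix $S$ by $\|v\|_S^2=\int|\nabla v|^2$. Consider

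$$\min_{v\in\mathbb R^m}\ \Phi(v)+\sum_{j}g_j(v_j),\tag{4.4}$$

where the $g_j$ are arbitrary closed proper convex functions of one variable. Indicators of intervals give one-sided and two-sided obstacle problems.

We assume uniform ellipticity with known constants $0<\mu\le L$:

$$\tfrac\mu2\|v'-v\|_S^2\le\Phi(v')-\Phi(v)-\langle\nabla\Phi(v),v'-v\rangle\le\tfrac L2\|v'-v\|_S^2.\tag{4.5}$$

We also assume that $\partial_j\Phi$ depends only on the nodes within $\ell_\infty$-distance $h$ of node $j$. Both assumptions hold for $\Phi(v)=\frac12\int\nabla v^\top a\nabla v$ with a measurable symmetric coefficient $\mu I\preceq a\preceq LI$. We charge unit cost for a real arithmetic operation, a partial derivative, a scalar proximal map and a random index.

**Theorem 4.2** *Under these assumptions, for every $x^0$ and $\varepsilon\in(0,1)$, Algorithm 1 can be implemented to return $x$ with $\mathbb E\,\mathcal E(x)\le\varepsilon\,\mathcal E(x^0)$ in*

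$$O\big(m\sqrt{L/\mu}\,\ln(2/\varepsilon)\big)$$

*operations if $d\ge3$. For $d=2$ the bound is multiplied by $(\ln m)^{3/2}$. The implied constants depend only on $d$.*

No regularity of the obstacle or the contact set is required, and neither is strict complementarity.

Let $P_l$ interpolate nodal values from $V_l$ to $V_0$. We use the preconditioner of Bramble, Pasciak and Xu [4],

$$B=\sum_{l=0}^{J-1}h_l^{2-d}P_lP_l^\top\succ0.$$

The following estimate is classical [20]. We include a proof for the cube.

**Lemma 4.1** *$B^{-1}\preceq c_dS$, where $c_d=24d^23^d$.*

**Proof:** Let $Q_l$ be the $L^2$ projector onto $V_l$, with $Q_J=0$. It is a product of $d$ commuting one-dimensional projectors. For a sine polynomial $u$, the one-dimensional interpolation estimate gives

$$\|u-Q_lu\|_{L^2}\le h_l^2\sum_{a=1}^d\|\partial_a^2u\|_{L^2}\le dh_l^2\|\Delta u\|_{L^2}.$$

Expand $v\in V_0$ in orthonormal Dirichlet eigenfunctions, with eigenvalues $\omega_t^2$ and coefficients $\hat v_t$. Splitting the expansion at $\omega_t=1/h_l$ gives

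$$\|v-Q_lv\|_{L^2}^2\le2d^2\sum_t\min\{1,h_l^4\omega_t^4\}\hat v_t^2.$$

Summing two geometric series, we obtain $\sum_{l=1}^Jh_l^{-2}\|v-Q_lv\|_{L^2}^2\le6d^2\|v\|_S^2$.

Let $\xi_l$ be the nodal vector of $(Q_l-Q_{l+1})v\in V_l$, so that $v=\sum_lP_l\xi_l$. The mass matrix of $V_l$ is at least $(h_l/3)^dI$. By the Cauchy–Schwarz inequality,

$$v^\top B^{-1}v\le\sum_{l=0}^{J-1}h_l^{d-2}\|\xi_l\|^2\le3^d\sum_{l=0}^{J-1}h_l^{-2}\|v-Q_{l+1}v\|_{L^2}^2\le c_d\|v\|_S^2.\qquad∎$$

**Proof of Theorem 4.2:** *The parameters.* The tensor product form of $S$ gives $S\preceq4dh^{d-2}I$. For any partition of the nodes into blocks, (2.1) and (2.2) therefore hold with

$$D_i=4dLh^{d-2}I,\qquad G^{-1}=(c_d/\mu)B.$$

Each subproblem splits into scalar proximal maps, and

$$\nu_i^2=4dc_d(L/\mu)\,h^{d-2}\|E_i^\top BE_i\|.\tag{4.6}$$

*The blocks for $d\ge3$.* The blocks are discrete Cantor sets. They are thin enough to keep (4.6) bounded, and clustered enough to share their coarse-grid work.

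Index the nodes by $j\in\{1,\dots,2^J-1\}^d$. Two nodes lie in the same block if their coordinates $j_2,\dots,j_d$ agree and the binary digits of their first coordinates agree in positions $0,2,4,\dots$. Put $b=2^{\lfloor J/2\rfloor}$. There are $p=O(m/b)$ blocks. Among the dyadic intervals of length $2^l$ for $j_1$, a block meets at most $b2^{-\lfloor l/2\rfloor}$, and it has at most $2^{\lfloor l/2\rfloor}$ nodes in each.

A nodal basis function of $V_l$ is nonzero on at most two of these intervals. Thus $E_i^\top P_l$ is nonnegative, with row sums at most 1 and column sums at most $2^{1+l/2}$. It follows that $\|E_i^\top P_l\|^2\le2^{1+l/2}$ and

$$h^{d-2}\|E_i^\top BE_i\|\le\sum_{l\ge0}2^{1+l/2-(d-2)l}\le7.$$

We take $\gamma_i=\sqrt{28dc_dL/\mu}$ for all $i$. By Theorem 3.1, $O((m/b)\sqrt{L/\mu}\ln(2/\varepsilon))$ iterations suffice. It remains to perform an iteration in $O(b)$ operations.

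*The cost of an iteration.* Following Lee and Sidford [14], we carry out the mixing implicitly. It preserves $x+z$ and multiplies $x-z$ by $(1-\eta)/(1+\eta)$. We store $x+z$, and we store $x-z$ as a scalar times a vector. Mixing then changes only that scalar. Each of the two stored vectors is kept in the redundant form $\sum_lP_l\xi_l$, which takes $O(m)$ storage.

Let $\mathcal N_l$ be the set of nodes of grid $l$ within $\ell_\infty$-distance $h_l$ of the sampled block. The interval count above gives $|\mathcal N_l|=O(b2^{-l/2})$, so $\sum_l|\mathcal N_l|=O(b)$.

Interpolation from grid $l+1$ to a node of $\mathcal N_l$ uses at most $2^d$ nodes, all in $\mathcal N_{l+1}$. Working from coarse to fine, we can therefore evaluate $y^k$ and $w^k$ on $\mathcal N_0$ in $O(b)$ operations. These values determine $\nabla_i\Phi(y^k)$ and $s^k$.

The vector $P_l^\top E_is^k$ is supported in $\mathcal N_l$. Successive restriction from fine to coarse computes all these vectors in $O(b)$ operations. They are, up to the factors $h_l^{2-d}$, the level coefficients of $BE_is^k$. Hence both corrections in (3.1) can be added to the stored vectors at cost $O(b)$. Initialization and evaluation of the output cost $O(m)$.

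*The case $d=2$.* Use single nodes as blocks. Then $\|E_i^\top P_l\|\le1$, so (4.6) gives $\nu_i^2\le8c_2JL/\mu$. The same implementation costs $O(J)$ per iteration. Since $p=m$ and $J=O(\ln m)$, the stated bound follows. ∎

The output need not satisfy the obstacle constraints exactly. The final step of Theorem 3.1 gives a feasible point at cost $O(m)$. An expected objective gap of $\varepsilon\,\mathcal E(x^0)$ is then obtained by replacing $\varepsilon$ with $\varepsilon/\Gamma^3$.

## 5 Conclusions

For smooth, strongly convex coupling, sampling the blocks and correcting after each subproblem allows a non-diagonal preconditioner while the nonsmooth subproblems stay separate. For full-rank least-squares coupling, the step size $\csc\theta_i$ yields a subproblem count whose leading coefficient is optimal in high dimension, up to a factor 4 and an additive term $p$. With a multilevel correction, the scheme solves uniformly elliptic obstacle problems on the cube, for $d\ge3$, in linear time per digit of expected accuracy.

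The results are theoretical, and no numerical experiments are reported. Our rate for (1.1) needs Assumption A. It remains to determine the exact constant in the complexity and to remove the logarithmic factor in two dimensions.
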